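# What Imperfection Buys: A Guaranteed Uncertainty Saving in Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The uncertainty-perception function $U(P)$ of Cohen, Rivlin and Freedman is the least error entropy power of an estimator within divergence $P$ of the posterior. It is non-increasing, but the known bounds do not say how much it must decrease for a general posterior. We answer this for $d$-dimensional problems with an atomless observation, finite second moments and finite conditional entropy. When perception is the Rényi divergence of the estimator from the posterior, of any order $0<r\le1$, we prove
$$U(0)-U(P)\ \ge\ (1-e^{-2P/d})\,N(X|Y).$$
For the Kullback–Leibler divergence and every higher order, $1-e^{-2P/d}$ is the best distribution-free coefficient up to an additive $O(\log d/d)$. The proof rests on a strengthening of the entropy power inequality: its deficit is non-increasing along the information bottleneck curve of a sum. We also show that a budget depending only on $d$, $\varepsilon$ and $U(0)/N(X|Y)$ lowers the uncertainty to $(\frac12+\varepsilon)U(0)$. For orders $r\ge1$, the constant $\frac12$ is optimal in every dimension, even when $U(0)/N(X|Y)$ is large.

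## 1 Introduction

A restoration algorithm that samples from the posterior has perfect perceptual quality, but its errors are widely spread. A designer may give up some perceptual quality in the hope of making the errors more concentrated. We ask how much this concession is guaranteed to buy, whatever the shape of the posterior.

Following the perception-distortion tradeoff [5], Cohen, Rivlin and Freedman [8] introduced the uncertainty-perception (UP) function, which was developed further in [7]. Their first theorem states that $U$ is non-increasing and at least the inherent uncertainty $N(X|Y)$, but gives no rate of decrease. Their second theorem states an upper bound $\eta(P)N(X_G|Y)$ for the Rényi divergence of order $1/2$, where $\eta\ge1$ and $X_G$ is a Gaussian with matching covariance. Such a bound certifies no decrease once $N(X_G|Y)\ge U(0)$, as happens for a posterior with two sufficiently distant modes. The obvious construction, shrinking a posterior sample towards its mean, can also fail, since it may leave the support of the posterior. Our proofs do not use the theorems of [7, 8].

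The underlying question concerns the information bottleneck [19, 21] of a sum. The conditional entropy power inequality (EPI) [4, 17] limits how much a description of one summand can reduce the entropy of the sum. Courtade's strong EPI [10] is also a converse, for descriptions of a sum with a Gaussian summand. We need achievability. The general achievability bounds we know of use variances or Gaussianizing transforms [12, 16]. To our knowledge, a bound involving only entropy powers, with both summands arbitrary, is new.

We make three contributions. (i) We prove a graded EPI, which provides such a bound, and deduce a guaranteed saving in uncertainty that leaves the mean squared error (MSE) unchanged. (ii) We show that conditioning on differences of posterior samples nearly halves the uncertainty at an explicit budget. (iii) We construct examples showing how far these guarantees can be improved for Rényi orders $r\ge1$. All results on $U$ use the three assumptions of Section 2. Table 1 lists the notation, and logarithms are natural.

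**Table 1: Information measures.**

| Name | Definition |
|---|---|
| Conditional entropy power | $N(X\vert Y)=\frac1{2\pi e}e^{2h(X\vert Y)/d}$ |
| Rényi divergence | $D_r(q,p)=\frac1{r-1}\log\int q^rp^{1-r}$ |
| Limiting orders | $D_1(q,p)=\int q\log\frac qp$, $\ D_\infty(q,p)=\log\operatorname{ess\,sup}\frac qp$ |
| Conditional divergence | $D_r(\hat X,X\vert Y)=\mathbb E_y D_r(p_{\hat X\vert Y=y},p_{X\vert Y=y})$ |
| Squared maximal correlation | $\rho^2(Z;S)=\sup_f \operatorname{Var}\mathbb E[f(Z)\vert S]/\operatorname{Var}f(Z)$ |

## 2 The Guaranteed Saving

**Problem Formulation** A signal $X\in\mathbb R^d$ is to be estimated from an observation $Y\in\mathbb R^{d'}$.

**Assumption 1** (Markov chain). *Estimators $\hat X$ are independent of $X$ given $Y$.*

**Assumption 2** (Regularity). *The law of $Y$ has no atoms, $\mathbb E\|X\|^2<\infty$, and $h(X|Y)$ is finite.*

**Assumption 3** (Unbiasedness). *Estimators satisfy $\mathbb E\hat X=\mathbb EX$ and $\mathbb E\|\hat X\|^2<\infty$.*

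For $0<r\le\infty$, define
$$U_r(P)=\inf\big\{N(\hat X-X|Y):\ D_r(\hat X,X|Y)\le P\big\}.$$
This is the UP function of [8] for the divergence $D_v(X,\hat X)=D_r(\hat X,X)$. Note that the estimator is the first argument of $D_r$. The order $r=1/2$ is symmetric and is the case singled out in [8]. At $P=0$ only the posterior sampler is feasible, so we write $U(0)$ without a subscript.

**A Graded Entropy Power Inequality** We first leave out the observation. Let $X$ and $Z$ be independent. A *description* of $Z$ is a random variable $W$, with values in a standard Borel space, such that $(W,Z)$ is independent of $X$. Put
$$V(R)=\inf\big\{N(Z-X|W):\ I(W;Z)\le R\big\}.$$

**Theorem 1.** *Let $X,Z\in\mathbb R^d$ be independent, with finite second moments and finite entropies. The infimum defining $V(R)$ is attained, and the deficit*
$$V(R)-N(X)-e^{-2R/d}N(Z)$$
*is non-increasing on $[0,\infty)$ and tends to zero. In particular,*
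$$N(X)+e^{-2R/d}N(Z)\ \le\ V(R)\ \le\ N(Z-X)-(1-e^{-2R/d})N(Z).\tag{1}$$

At $R=0$ the deficit is that of the classical EPI. The left inequality in (1) is the known converse. The right inequality says that some description removes from the sum at least the entropy power that $R$ nats remove from the summand. The two sides agree for Gaussians with proportional covariances.

The proof has two steps. At an optimal description, the slope of the bottleneck curve bounds the remaining maximal correlation from above. A heat-flow argument bounds the same correlation from below by a ratio of entropy powers. The first step uses the second-order characterization of maximal correlation in [1]. The second adapts Courtade's proof of monotonicity in the central limit theorem [9]; see [14] for other lower bounds on maximal correlation.

**The Uncertainty-Perception Plane** A description splits the output law of an estimator into components. Choosing one component for each observation gives a new estimator. Its perceptual cost is expressed by
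$$\ell_r(R)=\begin{cases}R,&0<r\le1,\\ R+\log(R+1)+4,&1<r\le\infty.\end{cases}$$

**Theorem 2.** *Under Assumptions 1–3, let $r\in\{1,\infty\}$, and let $\hat X$ be an estimator with $h(\hat X|Y)$ and $D_r(\hat X,X|Y)$ finite. For all $R,\varepsilon>0$ there is an estimator $\tilde X$, with the same MSE as $\hat X$, such that*
$$D_r(\tilde X,X|Y)\le D_r(\hat X,X|Y)+\ell_r(R),$$
$$N(\tilde X-X|Y)\le N(\hat X-X|Y)-(1-e^{-2R/d})N(\hat X|Y)+\varepsilon.$$

Take $\hat X$ to be the posterior sampler. Since $D_r$ is non-decreasing in $r$, we obtain a statement for every order.

**Corollary 1.** *Under Assumptions 1–3, for all $0<r\le\infty$ and $R\ge0$,*
$$U_r(\ell_r(R))\ \le\ U(0)-(1-e^{-2R/d})N(X|Y).$$

For example, when $r\le1$, half a bit per coordinate always saves at least half of the inherent uncertainty. The estimators behind this bound keep the MSE of the posterior sampler. Thus, although uncertainty bounds distortion from below [8], this saving need not come with any improvement in distortion.

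**Halving the Uncertainty** When $U(0)$ is much larger than $N(X|Y)$, a saving proportional to $U(0)$ is more useful. Define
$$\Delta=\frac d2\log\frac{U(0)}{2N(X|Y)},$$
which is non-negative by the EPI.

**Theorem 3.** *Under Assumptions 1–3, let $0<r\le\infty$ and let $k\ge1$ be an integer. If $P>\ell_r\big(\frac d2\log k+(k-1)\Delta\big)$, then*
$$U_r(P)\le\frac{k+1}{2k}\,U(0).$$

## 3 Extremal Examples

We now determine how much room these bounds leave. The best distribution-free saving is
$$\sigma_{r,d}(P)=\inf\frac{U(0)-U_r(P)}{N(X|Y)},$$
where the infimum runs over all $d$-dimensional problems satisfying Assumption 2. Let
$$\beta_d=\frac{2e\,\Gamma(d/2+1)^{2/d}}{d+2}.$$
This is the ratio of coordinate variance to entropy power for the uniform law on a ball. By Stirling's formula, $\beta_d=1+O(\log d/d)$ as $d\to\infty$.

**Theorem 4.**

1. *Suppose the posterior is $\mathcal N(m(Y),sI_d)$ for a constant $s>0$, and $\hat X$ is the posterior sampler. Then Theorem 2 with $r=1$ is exact: every $\tilde X$ with the same MSE and $D_1(\tilde X,X|Y)\le R$ has $N(\tilde X-X|Y)\ge(1+e^{-2R/d})s$.*
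2. *For all $d\ge1$, $1\le r\le\infty$ and $P\ge0$,*
$$-\frac2d(\log d+4)\ \le\ \sigma_{r,d}(P)-(1-e^{-2P/d})\ \le\ 2(\beta_d-1).$$
*For $r=1$, the left side can be replaced by $0$.*

At the patch dimension $d=243$ used in [8], this determines $\sigma_{1,d}$ to within $0.04$ at every budget.

If $U(0)$ is far above the floor $N(X|Y)$, one might expect a large budget to remove most of it. The next theorem shows that no budget fixed in advance can promise more than half.

**Theorem 5.** *Fix $d\ge1$, $K>2$, $P<\infty$ and $\varepsilon>0$. There is a problem satisfying Assumption 2 with $|U(0)/N(X|Y)-K|<\varepsilon$ and*
$$U_r(P)\ge\big(\tfrac12-\varepsilon\big)U(0)\qquad\text{for all }r\ge1.$$
*If $K\ge2\beta_d$, the same statement holds with $\frac12$ replaced by $(1+e^{-2P/d})/(2\beta_d)$.*

The examples multiply a posterior by a rapid chirp. The chirp lowers the inherent uncertainty, but it averages out of the error of every estimator within the budget.

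## 4 Conclusion

Under Assumptions 1–3, relaxing perfect perception yields a saving that does not depend on how Gaussian the posterior is. For Rényi orders $r\ge1$, we determined the guaranteed saving up to $O(\log d/d)$ and showed that the limiting guaranteed reduction factor is exactly two.

Our estimators are not claimed to be efficiently computable. For $r<1$ the guarantees hold, but we do not claim that they are sharp: these orders admit estimators with atoms, which our examples do not control. We also leave open whether $U_1(P)\le\frac12(1+e^{-2P/d})U(0)$ always holds. By Theorem 5, that bound would be asymptotically optimal for every ratio $U(0)/N(X|Y)>2$.

## A Information-Theory Preliminaries

We use the following standard facts.

- $D_1$ is jointly lower semicontinuous under weak convergence.
- Mutual information is the supremum of its values over finite quantizations.
- Gaussians maximize entropy for a given covariance.
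- The geometric mean $a\mapsto\exp\mathbb E\log a$ is superadditive on positive random variables.
- If $X,Z$ are independent given $Y$, with finite second moments and conditional entropies, then $N(Z-X|Y)\ge N(Z|Y)+N(X|Y)$. This is the conditional EPI.

We also need five published results.

**Lemma 1** (Maximal correlation [13, 20]). *Applying functions to $A$ and to $B$ cannot increase $\rho^2(A;B)$. For independent pairs, $\rho^2((A_1,A_2);(B_1,B_2))=\max_i\rho^2(A_i;B_i)$. For a bivariate Gaussian, $\rho^2$ is the squared correlation coefficient.*

**Lemma 2** (Heat flow [2, 17]). *Let $A\in\mathbb R^d$ have finite second moment and entropy, and let $A_t=A+\sqrt tG$ with $G$ an independent standard Gaussian. For $t>0$, the score $\nabla\log p_{A_t}(A_t)$ has mean zero and finite second moment $J(A_t)$, and $\frac{d}{dt}h(A_t)=\frac12J(A_t)$. Moreover, $h(A_t)\to h(A)$ as $t\to0$, and $h(A_t)-\frac d2\log(2\pi et)\to0$ as $t\to\infty$. If $B$ is independent of $A_t$, the score of $A_t+B$ is the conditional expectation of the score of $A_t$ given $A_t+B$.*

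**Lemma 3** (Geometric Brascamp–Lieb inequality [3], in the entropic form of [6]). *Let unit vectors $u_i\in\mathbb R^2$ and weights $c_i\ge0$ satisfy $\sum_ic_iu_iu_i^T=I_2$. If $(\xi_1,\xi_2)\in\mathbb R^d\times\mathbb R^d$ has finite second moment and entropy, then*
$$h(\xi_1,\xi_2)\le\sum_ic_i\,h(u_{i1}\xi_1+u_{i2}\xi_2).$$

**Lemma 4** (Strong functional representation [15], converted to nats). *If $I(W;Z)\le R$, the pair $(Z,W)$ can be realized as $W=g(Z,T)$, with $T$ independent of $Z$ and $H(W|T)\le R+\log(R+1)+4$.*

**Lemma 5** (Purification [11]). *Let $\nu$ be a finite atomless measure. Let $\phi_1,\dots,\phi_m$ be integrable $\mathbb R^n$-valued functions, and let $\alpha_1,\dots,\alpha_m\ge0$ be measurable functions with sum one. There is a measurable choice $w(y)$ such that*
$$\int\phi_{w(y)}(y)\,d\nu=\int\sum_w\alpha_w(y)\phi_w(y)\,d\nu.$$

## B Proof of Theorem 1

Write $S=Z-X$.

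**Lemma 6.** *Under the hypotheses of Theorem 1, $N(Z)\le\rho^2(Z;S)\,N(S)$.*

*Proof.* Take any $\lambda\in(0,1]$ with $\lambda\ge\rho^2(Z;S)$. Let $G,G'$ be standard Gaussians, independent of each other and of $(X,Z)$. Set
$$\bar G=\sqrt\lambda\,G+\sqrt{1-\lambda}\,G',\qquad Z_t=Z+\sqrt t\,G,\qquad S_t=S+\sqrt{t/\lambda}\,\bar G.$$
Lemma 1 gives $\rho^2(G;\bar G)=\lambda$, and hence $\rho^2(Z_t;S_t)\le\lambda$.

The difference $S_t-Z_t=-X+\sqrt{t(1-\lambda)/\lambda}\,G'$ is independent of $Z_t$. By Lemma 2, each coordinate of the score of $S_t$ is therefore the conditional expectation of the corresponding mean-zero coordinate of the score of $Z_t$. It follows that $J(S_t)\le\lambda J(Z_t)$, so
$$\frac d{dt}\big[h(S_t)-h(Z_t)\big]=\frac{J(S_t)}{2\lambda}-\frac{J(Z_t)}2\le0.$$
Comparing $t\to0$ with $t\to\infty$ gives $h(S)-h(Z)\ge\frac d2\log\frac1\lambda$, that is, $N(Z)\le\lambda N(S)$. Take the infimum over $\lambda$. ∎

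**Step 1: an optimal description exists.** Define
$$F(R)=\inf\{I(Z;S|W):\ I(W;Z)\le R\}.$$
Since $h(S|W)=h(X)+I(Z;S|W)$, we have $V(R)=N(X)e^{2F(R)/d}$.

Let $q$ be the law of $Z$. Let $\Pi$ be the set of laws $\pi$ of a random probability measure $\mu$ on $\mathbb R^d$ whose mean is $q$. Every description gives an element of $\Pi$ through $\mu=P_{Z|W}$. Every element arises this way, by taking $W=\mu$.

The set $\Pi$ is convex and weakly closed. It is also tight. Indeed, choose compact sets $K_j$ with $q(K_j^c)\le\delta4^{-j}$. By Markov's inequality, each $\pi\in\Pi$ gives mass at least $1-\delta$ to the compact set
$$\{\mu:\mu(K_j^c)\le2^{-j}\text{ for all }j\ge1\}.$$
Thus $\Pi$ is compact.

With $Z_\mu\sim\mu$ independent of $X$,
$$I(W;Z)=\int D_1(\mu,q)\,d\pi,\qquad I(Z;S|W)=\int I(Z_\mu;Z_\mu-X)\,d\pi.$$
Both integrands are non-negative and lower semicontinuous in $\mu$. Hence both integrals are affine and lower semicontinuous in $\pi$. The infimum is therefore attained, and $F$ is convex and non-increasing.

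The chain rule gives
$$I(Z;S|W)=I(Z;S)-I(W;S).$$
So $F(0)=I(Z;S)<\infty$, and data processing gives $F(R)\ge F(0)-R$. By convexity, $F$ is $1$-Lipschitz. Taking $W$ to be increasingly fine finite quantizations of $Z$ shows that $F(R)\to0$ as $R\to\infty$.

**Step 2: optimality bounds the remaining correlation.** Fix $R>0$ at which $F$ is differentiable. Put $\lambda=-F'(R)\in[0,1]$, and let $W$ attain $F(R)$. Any description $W'$ of finite rate $R'=I(W';Z)$ satisfies
$$I(Z;S|W')+\lambda R'\ \ge\ F(R')+\lambda R'\ \ge\ F(R)+\lambda R\ \ge\ I(Z;S|W)+\lambda I(W;Z).\tag{2}$$

Let $\mathcal F$ be a countable subset of $C_c(\mathbb R^d)$ that is dense in the supremum norm. Write $\mathbb E_w$ for expectation given $W=w$, and put $f_w=f-\mathbb E_wf(Z)$.

Fix $f\in\mathcal F$, a rational $\delta>0$ with $2\delta\|f\|_\infty\le1$, and a measurable set $E$ of values of $W$. Using fresh randomness, draw a sign $T$ with
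$$\Pr(T=\pm1\mid Z,W)=\tfrac12\big(1\pm\delta\,1_E(W)f_W(Z)\big).$$
Then $W'=(W,T)$ is a description of finite rate, and
$$I(W';Z)=I(W;Z)+I(T;Z|W),\qquad I(Z;S|W')=I(Z;S|W)-I(T;S|W).$$
By (2), $I(T;S|W)\le\lambda I(T;Z|W)$.

Given $W$, the sign $T$ is uniform. Since $E$ is arbitrary, for almost every $w$ we obtain
$$\mathbb E_w\,\psi\big(\delta\,\mathbb E_w[f_w(Z)|S]\big)\le\lambda\,\mathbb E_w\,\psi\big(\delta f_w(Z)\big),$$
where
$$\psi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\tfrac12x^2+O(x^4).$$
There are countably many pairs $(f,\delta)$, so one null set serves for all of them. Divide by $\delta^2$ and let $\delta\to0$. Because $\mathcal F$ is dense in $L^2$ of every probability measure on $\mathbb R^d$, we conclude that
$$\rho^2(Z;S\mid W=w)\le\lambda\qquad\text{for almost every }w.\tag{3}$$

**Step 3: integration.** We have $h(Z|W)\ge h(Z)-R>-\infty$. So almost every conditional law of $Z$ has finite entropy and second moment. Given $W=w$, the vector $X$ keeps its law and remains independent of $Z$. Lemma 6 and (3) give
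$$N(Z|W=w)\le\lambda N(S|W=w).$$
In particular $\lambda>0$. Averaging logarithms over $w$,
$$e^{-2R/d}N(Z)\le N(Z|W)\le\lambda V(R).$$
Consequently, for almost every $R$,
$$V'(R)=-\frac2d\lambda V(R)\le-\frac2de^{-2R/d}N(Z).$$
Since $V$ is Lipschitz, $V(R)-e^{-2R/d}N(Z)$ is non-increasing. By Step 1, it equals $N(S)-N(Z)$ at $0$ and tends to $N(X)$ at infinity. This proves the theorem. ∎

## C Proof of Theorem 2

The following lemma turns descriptions into estimators. It is the only place where we use that $Y$ has no atoms.

**Lemma 7.** *Let $r\in\{1,\infty\}$, and let $\hat X$ be an estimator with $D_r(\hat X,X|Y)<\infty$. Let $R(y)\ge0$ and $H(y)$ be integrable. Suppose that for almost every $y$, conditionally on $Y=y$, there is a description $W$ of $\hat X$ with*
$$I(W;\hat X)\le R(y),\qquad h(\hat X-X|W)\le H(y).$$
*Then for every $\delta>0$ there is an estimator $\tilde X$, with the same MSE as $\hat X$, such that*
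$$D_r(\tilde X,X|Y)\le D_r(\hat X,X|Y)+\ell_r(\mathbb ER(Y))+\delta,\qquad h(\tilde X-X|Y)\le\mathbb EH(Y)+\delta.$$

*Proof.* Let $p_y$ and $q_y$ be the conditional laws of $X$ and $\hat X$. Call a kernel from $\mathbb R^d$ to some set $\{1,\dots,m\}$ *simple* if it has rational values and is constant on the cells of a finite partition from the algebra generated by dyadic cubes. There are countably many simple kernels. A kernel decomposes $q_y$ as $\sum_w\alpha_w(y)q_y^w$, where $\alpha_w(y)$ is the probability of output $w$ and $q_y^w$ is the law given that output.

*Approximation.* Fix $y$, let $Z\sim q_y$ and $X\sim p_y$ be independent, and put $S=Z-X$. We claim that some simple kernel, with output $W'$, satisfies
$$\sum_w\alpha_wD_r(q_y^w,q_y)<\ell_r(R(y))+\delta,\qquad h(S|W')<H(y)+\delta.\tag{4}$$

First quantize $W$ to finitely many values. This does not increase $I(W;Z)$, and it decreases $I(W;S)=h(S)-h(S|W)$ by as little as we wish. Let $\kappa(z)$ be the resulting probability vector, and let $\mathsf H$ denote entropy on the simplex. Then
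$$I(W;Z)=\mathsf H(\mathbb E\kappa(Z))-\mathbb E\mathsf H(\kappa(Z)),\qquad I(W;S)=\mathsf H(\mathbb E\kappa(Z))-\mathbb E\mathsf H(\mathbb E[\kappa(Z)|S]).$$
Both are continuous in $\kappa\in L^1(q_y)$, and simple kernels are dense among kernels in that norm. For $r=1$ the first sum in (4) is $I(W';Z)$, so the claim follows.

For $r=\infty$, apply Lemma 4 to the quantized $W$, taking $T$ independent of $(Z,X)$. Each value of $T$ defines a finite partition of $\mathbb R^d$, and
$$I(W;S|T)=I(W,T;S)\ge I(W;S).$$
By Carathéodory's theorem, we may replace $T$ by a variable with three values while preserving $H(W|T)$ and $I(W;S|T)$. Take $W'=(T,W)$. Each component is now $q_y$ conditioned on a cell, so the first sum in (4) equals $H(W|T)\le\ell_\infty(R(y))$. Finally, approximate the three partitions in $q_y$-measure by dyadic ones, and their weights by rationals. Both quantities change by as little as we wish, which proves the claim.

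*Selection.* For each $y$, choose the first simple kernel, in a fixed enumeration, that satisfies (4). For a fixed kernel all quantities in (4) are measurable in $y$, so this choice is measurable. We also have
$$\sum_w\alpha_wD_r(q_y^w,p_y)\le D_r(q_y,p_y)+\sum_w\alpha_wD_r(q_y^w,q_y).\tag{5}$$
For $r=1$ this is an identity. For $r=\infty$ it follows by multiplying likelihood ratios.

*Purification.* For $\alpha_w(y)>0$, let $\phi_w(y)$ list five quantities for the output law $q_y^w$: its divergence from $p_y$, its error entropy minus $h(p_y)$, its MSE, its second moment, and its mean. These are finite for almost every $y$.

Partition the observation space, up to a null set, into countably many measurable pieces on each of which the kernel and the set $\{w:\alpha_w(y)>0\}$ are constant and the $\phi_w$ are bounded. Apply Lemma 5 on each piece, and let $\tilde X$ have conditional law $q_y^{w(y)}$.

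The resulting identities can be summed over the pieces, because the first four quantities are non-negative and the mean is dominated by one plus the second moment. Hence $\tilde X$ has the same mean, second moment and MSE as $\hat X$. The two claimed bounds follow from (4), (5) and the concavity of $\ell_r$. ∎

To prove Theorem 2, fix $0<R'<R$ and put
$$c=1-e^{-2R'/d},\qquad a(y)=N(\hat X-X|Y=y),\qquad b(y)=N(\hat X|Y=y).$$
For almost every $y$, Theorem 1 supplies a description of rate at most $R'$ whose conditional error entropy power is at most $a(y)-cb(y)$. This quantity lies between $(1-c)a(y)$ and $a(y)$, so its logarithm is integrable. Superadditivity of the geometric mean gives
$$\exp\mathbb E\log\big(a(Y)-cb(Y)\big)\le N(\hat X-X|Y)-cN(\hat X|Y).$$
Apply Lemma 7 with $R(y)=R'$ and $H(y)=\frac d2\log\big(2\pi e(a(y)-cb(y))\big)$. Choosing $R'$ close to $R$, and then $\delta<\ell_r(R)-\ell_r(R')$ small enough, completes the proof. ∎

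## D Proof of Theorem 3

We condition on differences of independent copies, a device familiar from entropic sumset theory [18]. Fix $y$, and let $X_0,X_1,\dots$ be independent samples from $p_y$. Here $X_0$ is the signal and $X_1$ is the posterior sampler's output. Define
$$W_k=(X_1-X_2,\dots,X_1-X_k),\qquad a_k=h(X_1-X_0|W_k),\qquad v_k=e^{2(a_k-a_1)/d},$$
with $W_1$ constant. The $a_k$ are non-increasing and lie in $[h(X_0),a_1]$. We show by induction that
$$v_k\le\frac{k+1}{2k}.\tag{6}$$

We have $v_1=1$. Assume (6) for $k$. If $v_k<\frac12$, then $v_{k+1}<\frac12$ and there is nothing to prove. Otherwise, choose $\theta\in[\pi/6,\pi/4]$ with $\sin^2\theta=1/(4v_k)$.

Put $A=X_1-X_0$ and $B=X_1-X_{k+1}$. Since $(X_0,X_{k+1})$ is independent of $(X_1,W_k)$,
$$h(A|W_k)=h(B|W_k)=a_k,\qquad h(A-B|W_k)=a_1,\qquad h(A,B|W_k)=a_k+a_{k+1}.$$
Set $\xi_1=(A+B)/(2\cos\theta)$ and $\xi_2=(A-B)/(2\sin\theta)$. By the choice of $\theta$ and a change of variables,
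$$h(\xi_2|W_k)=a_k,\qquad h(\xi_1,\xi_2|W_k)=a_k+a_{k+1}-d\log\sin2\theta.$$

The vectors $(\cos\theta,\pm\sin\theta)$, each with weight $1/(2\cos^2\theta)$, and the vector $(0,1)$, with weight $1-\tan^2\theta$, satisfy the hypothesis of Lemma 3. They produce $A$, $B$ and $\xi_2$, and their weights sum to $2$. Applying the lemma given $W_k$ and averaging yields $h(\xi_1,\xi_2|W_k)\le2a_k$. Therefore
$$v_{k+1}\le v_k\sin^22\theta=1-\frac1{4v_k}\le\frac{k+2}{2(k+1)},$$
which proves (6).

It remains to bound the rate. Let $\Delta(y)=a_1-h(X_0)-\frac d2\log2\ge0$, so that $\mathbb E\Delta(Y)=\Delta$. The chain rule and (6) give
$$I(W_k;X_1)=\sum_{j=1}^{k-1}\big(a_j-h(X_0)\big)\le\sum_{j=1}^{k-1}\Big(\Delta(y)+\frac d2\log\frac{j+1}j\Big)=(k-1)\Delta(y)+\frac d2\log k.$$
Apply Lemma 7 to the posterior sampler, with this bound as $R(y)$ and with $H(y)=a_1+\frac d2\log\frac{k+1}{2k}$. Use order $1$ if $r\le1$ and order $\infty$ otherwise, and let $\delta\to0$. ∎

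## E Proof of Theorem 4

**Part 1.** The posterior sampler has MSE $2ds$ and uncertainty $2s$. By Assumption 1, an estimator with the same MSE satisfies $\mathbb E\|\tilde X-m(Y)\|^2=ds$. Its expected negative log-posterior is then $h(X|Y)$, so
$$D_1(\tilde X,X|Y)=h(X|Y)-h(\tilde X|Y).\tag{7}$$
Thus $N(\tilde X|Y)\ge e^{-2R/d}s$, and the conditional EPI gives the claim.

**Part 2, upper bound.** Let $X=Y+B$, where $Y$ is a standard Gaussian and $B$ is independent and uniform on the unit ball. Gaussian maximality gives $U(0)\le2\beta_dN(X|Y)$.

If $r\ge1$ and $D_r(\tilde X,X|Y)\le P$, then $D_1(\tilde X,X|Y)\le P$. The posterior is uniform, so (7) holds again. The conditional EPI gives
$$U_r(P)\ge(1+e^{-2P/d})N(X|Y).$$
Subtracting yields $\sigma_{r,d}(P)\le1-e^{-2P/d}+2(\beta_d-1)$.

**Part 2, lower bound.** For $r=1$ this is Corollary 1. Let $r>1$. If $P\le4$, the bound follows from $\sigma_{r,d}\ge0$ and $1-e^{-2P/d}\le8/d$.

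Otherwise, choose $R>0$ with $\ell_r(R)=P$. Corollary 1 gives $\sigma_{r,d}(P)\ge1-e^{-2R/d}$. Since $\log(R+1)\le\log d+R/d$,
$$e^{-2R/d}-e^{-2P/d}\le\frac2d\Big(\log d+4+\frac Rd\Big)e^{-2R/d}\le\frac2d(\log d+4).\qquad∎$$

## F Proof of Theorem 5

Since $U_r\ge U_1$ for $r\ge1$, it suffices to treat $r=1$. Let $p$ be a bounded density supported in a centered ball $\mathcal B$. Write $\check p(x)=p(-x)$, and suppose that
$$K_0:=N(p*\check p)/N(p)\le K.$$
Let $\varphi$ be a bounded, continuous, convex and non-increasing function on $[0,\infty)$ such that
$$h(q*\check p)\ge\varphi(D_1(q,p))\quad\text{whenever }D_1(q,p)<\infty.\tag{8}$$
We choose $p$ and $\varphi$ at the end.

**Step 1: the chirp.** For $g\in L^1(\mathbb R^d)$ and a continuous $1$-periodic function $\tau$ with mean $\bar\tau$,
$$\sup_{\xi}\Big|\int g(x)\big(\tau(nx_1^2)-\bar\tau\big)e^{i\langle\xi,x\rangle}dx\Big|\longrightarrow0\qquad(n\to\infty).\tag{9}$$
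To see this, approximate $g$ in $L^1$ and $\tau$ uniformly. This reduces the claim to the case where $g$ is the indicator of a box and $\tau(u)=e^{2\pi imu}$ with $m\ne0$. Completing the square in $x_1$ then gives a Fresnel integral of size $O(n^{-1/2})$, uniformly in $\xi$.

Choose a continuous $1$-periodic $\chi\ge0$ with mean one and
$$\int_0^1\chi\log\chi=L:=\frac d2\log\frac K{K_0}.$$
Such a function exists: interpolate between the constant $1$ and a narrow bump. Let $p_n$ be the density proportional to $p(x)\chi(nx_1^2)$. By (9), the normalizing constants tend to one. For large $n$ the $p_n$ are therefore bounded by a common constant $C$, and their characteristic functions satisfy
$$\gamma_n:=\|\widehat{p_n}-\widehat p\|_\infty\to0.$$
In particular $p_n\to p$ weakly. Applying (9) at $\xi=0$ to $(g,\tau)=(p\log p,\chi)$ and $(p,\chi\log\chi)$ gives $h(p_n)\to h(p)-L$.

**Step 2: the chirp disappears from the error.** Fix $M<\infty$. We claim that if $D_1(q_n,p_n)\le M$ and $q_n\to q$ weakly, then
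$$h(q_n*\check p_n)\to h(q*\check p).\tag{10}$$
The same argument applies along any subsequence.

The $q_n$ are supported in $\mathcal B$ and satisfy $\int q_n\log q_n\le M+\log C$, so they are uniformly integrable. Split $q_n$ into $\min(q_n,t)$, whose $L^2$ norm is at most $\sqrt t$, and the remainder. Plancherel's identity and Cauchy–Schwarz give
$$\|q_n*(\check p_n-\check p)\|_1\le|2\mathcal B|^{1/2}\sqrt t\,\gamma_n+2\int(q_n-t)_+.$$
Letting $n\to\infty$ and then $t\to\infty$ shows that the left side tends to zero.

Uniform integrability also extends the convergence $q_n\to q$ to bounded measurable test functions. Hence $q_n*\check p\to q*\check p$ pointwise. So the densities $q_n*\check p_n$ converge in measure to $q*\check p$. They are bounded by $C$ and supported in $2\mathcal B$, and bounded convergence proves (10).

It follows that
$$\delta_n(M):=\sup_{D_1(q,p_n)\le M}\big[\varphi(D_1(q,p_n))-h(q*\check p_n)\big]_+\longrightarrow0.$$
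Otherwise, along some subsequence the bracket stays above a positive constant while $q_n\to q$ weakly and $D_1(q_n,p_n)\to D$. Lower semicontinuity gives $D_1(q,p)\le D$. By (8) and (10), $\lim h(q_n*\check p_n)\ge\varphi(D)$, a contradiction.

**Step 3: the inverse problem.** Let $X=Y+B_n$, with $Y$ a standard Gaussian and $B_n\sim p_n$ independent of it. Taking $q_n=p_n$ in (10) gives
$$U(0)\to K_0N(p),\qquad \frac{U(0)}{N(X|Y)}\to K_0e^{2L/d}=K.$$

Consider any estimator whose divergence $D(y)$ at $Y=y$ satisfies $\mathbb ED(Y)\le P$. Where $D(y)\le M$, its error entropy is at least $\varphi(D(y))-\delta_n(M)$. The remaining observations have probability at most $P/M$. There the error entropy is at least $h(p_n)\ge\varphi(D(y))-C'$, for a constant $C'\ge0$ independent of $n$ and $M$. Jensen's inequality gives
$$h(\hat X-X|Y)\ge\varphi(P)-\delta_n(M)-C'P/M.$$
Letting $n\to\infty$ and then $M\to\infty$,
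$$\liminf_{n\to\infty}\frac{U_1(P)}{U(0)}\ge\frac{e^{2(\varphi(P)-h(p))/d}}{K_0}.\tag{11}$$

**Step 4: choice of $p$.** For the first claim, take $\varphi\equiv h(p)$ and let $p$ be a standard Gaussian conditioned on a large ball. Condition (8) holds because adding an independent vector cannot decrease entropy. As the ball grows, the entropy and covariance of $p$ tend to those of the Gaussian, so $K_0\to2$ by the EPI and Gaussian maximality. We may thus arrange $K_0\le K$ and $1/K_0>\frac12-\varepsilon$.

For the second claim, let $p$ be uniform on a ball and take
$$\varphi(D)=h(p)+\frac d2\log\big(1+e^{-2D/d}\big).$$
Here $h(q)=h(p)-D_1(q,p)$, so (8) is the EPI. Also $K_0\le2\beta_d\le K$.

In both cases, (11) proves the claim for all sufficiently large $n$. ∎
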